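# Beyond Finite Convergence: Iteration Bounds for Adaptive Piecewise Linear Approximation in Separable Concave Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Facility planning under economies of scale leads to the minimization of a separable concave cost over a mixed-integer linear set. The adaptive piecewise linear approximation algorithm (aPWL) treats this problem as a sequence of mixed-integer linear programs. Brun and Sun (2024) proved that aPWL terminates finitely when every subproblem returns an extreme point. Their argument allows one iteration for each of the $V$ extreme capacity vectors, and $V$ can be exponential. We show that, after a random perturbation of the costs, the unmodified algorithm certifies an exact global optimum in polynomially many expected iterations. For $n$ arbitrary concave costs, scaled by independent multipliers of density at most $\phi$, the bound is $O(n\sqrt\phi\,\Lambda^2)$, where $\Lambda$ measures the bit precision of the instance. For smooth costs with perturbed linear terms, the bound is logarithmic in $V$ and independent of precision. We also remove the extreme point assumption from the finite convergence theorem and determine the worst-case number of iterations needed to reach a given tolerance. Lower bounds show that the unperturbed algorithm can need exponentially many iterations, and that the factor $n\sqrt\phi$ is optimal up to logarithms.

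## 1 Introduction

The cost of an industrial facility usually grows less than proportionally with its capacity. Investment models with continuous capacities therefore have concave objectives, often built from fixed charges and power functions. Once operational decisions and uncertainty are included, these models are large as well as nonconvex.

One way to solve them is to replace each concave cost by an interpolant, solve the resulting mixed-integer linear program (MILP), and add the coordinates of its solution as breakpoints. Brun and Sun (2024) call this method aPWL and apply it to battery recycling. Their Theorem 3 states that it reaches a global optimum finitely, provided that the MILP solver returns extreme points. The proof gives at most $V+1$ iterations, where $V$ counts the capacity vectors that occur at extreme points. Their experiments, however, never take more than eight iterations, even with over 18,000 concave terms.

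We narrow this gap by replacing finiteness with quantitative bounds for the same algorithm. Our contributions are the following.

1. **Exact termination under perturbation:**
   - For arbitrary concave costs, including discontinuous ones, random cost multipliers reduce the expected number of iterations to $O(n\sqrt\phi\,\Lambda^2)$ (Theorem 3). For fixed charges and power functions, $\Lambda$ is polynomial in the input length.
   - For costs of curvature at most $\kappa$, random linear terms reduce it to $O\big(n(1+\sqrt{\phi\kappa})\log(2nV(1+\phi\kappa))\big)$ (Theorem 4).

2. **Deterministic guarantees:**
   - Termination is finite whichever optimal solutions the MILP solver returns (Theorem 1).
   - For Lipschitz costs, the iteration count is controlled by a sum of one-dimensional covering numbers (Theorem 2). With bounded slopes, a gap of $\varepsilon$ is reached in $O(n/\sqrt\varepsilon)$ iterations (Corollary 1).

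3. **Lower bounds (Theorem 5):**
   - Without perturbation, $V-n$ iterations can be necessary on instances with exponentially large $V$.
   - The order $n/\sqrt\varepsilon$ is optimal, and $n\sqrt\phi$ is optimal up to logarithms. The product $\sqrt\phi\log V$ is necessary already for one variable.

Section 2 discusses earlier work. Section 3 sets out the model and the algorithm. Section 4 states the upper bounds, Section 5 states the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Literature Review

### 2.1 Piecewise Linear Methods for Concave Programming

Falk and Soland (1969) introduced rectangular branch and bound for separable nonconvex programs, and Shectman and Sahinidis (1998) gave a finite version for concave costs over polyhedra. Refinement of a global interpolant at the incumbent appears in D'Ambrosio et al. (2009), You and Grossmann (2011), and Sinha et al. (2022). The closest result to ours is the finite termination theorem of Brun and Sun (2024).

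Other guarantees concern a positive tolerance. Rote (1992) analyzes the approximation of a univariate convex function with $O(\varepsilon^{-1/2})$ pieces, and Magnanti and Stratila (2004) construct static approximations of separable concave programs. Contardo and Ngueveu (2026) reach any prescribed tolerance on separable nonconvex programs with a different local refinement rule. Pirani (2026) bounds the number of global subproblems in a cutting-plane method for difference-of-convex programs by $O(\varepsilon^{-d/2})$, where $d$ is the number of curved directions of the approximated function. These results do not bound the time at which aPWL stops with zero gap.

### 2.2 Smoothed and Instance-Dependent Analysis

Smoothed analysis was introduced by Spielman and Teng (2004). We use the bounded-density model of Beier and Vöcking (2006). Our Lemma A.3 is a continuous variant of their winner gap argument and of the isolation lemma of Mulmuley et al. (1987). Kelner and Nikolova (2007) give a smoothed bound for quasi-concave minimization that is exponential in the rank of the objective, which here can be $n$. Their bound concerns running time, whereas ours count MILP solves. Cortild and Cartis (2026) give smoothed bounds for gradient and Newton-type methods.

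Summing covering numbers of near-optimal sets over dyadic accuracy levels is a technique from Lipschitz optimization (Perevozchikov 1990, Bachoc et al. 2021). We show that for aPWL it suffices to cover the coordinate projections of these sets, and that the resulting counts add. This is the reason that our bounds are nearly linear in $n$. We know of no earlier polynomial bound on the exact termination of aPWL for general mixed-integer linear sets.

## 3 Separable Concave Model

### 3.1 Optimization Model

We study the problem
$$
\min_{(y,x)\in\mathcal X}\ \sum_{i=1}^n f_i(y_i)+c^Tx, \tag{SCP}
$$
where $\mathcal X\subseteq[0,1]^n\times\mathbb R^p$ is a nonempty finite union of polytopes. Each $f_i:[0,1]\to\mathbb R$ is concave and may jump at an endpoint. After the bounds on $y$ are rescaled, this covers every bounded mixed-integer linear set, including those of Brun and Sun (2024).

Let $\mathcal Y$ be the projection of $\mathcal X$ onto $y$, and define
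$$
v(y)=\min\{c^Tx:(y,x)\in\mathcal X\},\qquad F(y)=\sum_i f_i(y_i)+v(y),\qquad F^*=\min_{\mathcal Y}F .
$$
The set $\mathcal Y$ is compact and $v$ is lower semicontinuous. A point $y\in\mathcal Y$ is *$\delta$-optimal* if $F(y)\le F^*+\delta$.

A finite set $\mathcal E\subseteq\mathcal Y$ is *generating* if every $y\in\mathcal Y$ has a representation
$$
y=\sum_k\lambda_kp^k,\qquad v(y)\ge\sum_k\lambda_kv(p^k),\qquad p^k\in\mathcal E,\quad\lambda_k>0,\quad\sum_k\lambda_k=1. \tag{1}
$$
The $y$-parts of the vertices of the polytopes in $\mathcal X$ form such a set, and this is the set counted by Brun and Sun. We fix any generating set and write
$$
V=|\mathcal E|,\qquad T_i=\{0,1\}\cup\{p_i:p\in\mathcal E\}.
$$
By (1), the sum of $v$ and any concave function attains its minimum over $\mathcal Y$ in $\mathcal E$.

### 3.2 The Algorithm and Its Basic Properties

**Algorithm 1 (aPWL).** Set $B_i^1=\{0,1\}$ for all $i$. For $s=1,2,\dots$:

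1. Let $\bar f_i^s$ be the piecewise linear interpolant of $f_i$ on $B_i^s$, with error $e_i^s=f_i-\bar f_i^s$.
2. Find a minimizer $y^s$ of $\bar F^s(y)=\sum_i\bar f_i^s(y_i)+v(y)$ over $\mathcal Y$.
3. Compute the gap $G_s=\sum_ie_i^s(y_i^s)$. If $G_s=0$, stop.
4. Set $B_i^{s+1}=B_i^s\cup\{y_i^s\}$ for all $i$.

We call an interval between consecutive breakpoints a *cell*. Brun and Sun add a breakpoint only where the error is positive. This produces the same interpolants, because an error that vanishes at an interior point of a cell vanishes on the whole cell. We write $N$ for the number of iterations, which also bounds the number of pieces in each interpolant.

An interpolant of a concave function is concave, lies below the function, and increases when breakpoints are added. Hence
$$
F^*-G_s\le\bar F^s(y^s)\le F^*, \tag{2}
$$
and consequently
$$
F(y^s)-F^*\le G_s,\qquad \sum_ie_i^s(y_i)\le F(y)-F^*+G_s\quad\forall y\in\mathcal Y. \tag{3}
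$$
In particular, the algorithm can stop only at a global optimum. All constants in $O(\cdot)$ below are absolute.

## 4 Iteration Bounds

### 4.1 Deterministic Costs

We first show that finite termination needs no assumption on which minimizer is returned.

**Theorem 1.** *Every run of Algorithm 1 ends at a global optimum, and*
$$
N\le1+\sum_{i=1}^n(2|T_i|-3)\le4nV .
$$

For sharper bounds, we group iterations by their gap. For each integer power of two $\delta$, define the *class*
$$
S(\delta)=\{s:\delta/2<G_s\le\delta\}.
$$
A class need not consist of consecutive iterations. By (3), its iterates are $\delta$-optimal.

For a Lipschitz concave $f_i$, let $\mu_i=-f_i''$ be its curvature measure on $(0,1)$. Thus $\mu_i((a,b))$ is the decrease in slope from just right of $a$ to just left of $b$. For an interval $J$, let $|J|$ be its length and $kJ$ the concentric interval of length $k|J|$. A closed interval $J\subseteq[0,1]$ is *$\delta$-flat for $f_i$* if
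$$
|J|\,\mu_i(3J)\le\delta .
$$
Single points are $\delta$-flat.

**Theorem 2.** *Suppose that the $f_i$ are Lipschitz. Let $C_i(\delta)$ be the least number of $\delta$-flat intervals for $f_i$ that cover $\{y_i^s:s\in S(\delta)\}$. Then*
$$
|S(\delta)|\le22\sum_{i=1}^nC_i(\delta).
$$

**Corollary 1.** *Suppose that the $f_i$ are Lipschitz, and let $L_i=\mu_i((0,1))$. The number of iterations with $G_s>\varepsilon$ is $O\big(\sum_i\sqrt{L_i/\varepsilon}\big)$.*

### 4.2 Random Cost Multipliers

We now replace each $f_i$ by $\theta_if_i$, where $\theta_i$ is random. The multipliers are drawn once, before the algorithm starts, and can represent estimation error in the facility costs. The feasible set and the vector $c$ remain arbitrary.

Let $R=\sum_i(\max_{T_i}f_i-\min_{T_i}f_i)$. We assume $R>0$, since otherwise the first iterate in $\mathcal E$ has zero gap. The *precision* $\Lambda$ is the least number $\Lambda\ge1$ such that every nonzero quantity among
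$$
b-a,\qquad\frac{|f_i(b)-f_i(a)|}{R},\qquad\frac1R\left(f_i(t)-\frac{(b-t)f_i(a)+(t-a)f_i(b)}{b-a}\right) \tag{4}
$$
is at least $2^{-\Lambda}$. Here $i$ is arbitrary and $a,t,b\in T_i$ satisfy $a<b$ and $a\le t\le b$.

**Theorem 3.** *Let the $f_i$ be arbitrary concave functions. Let $\theta_1,\dots,\theta_n$ be independent random variables in $[1/2,3/2]$ with densities at most $\phi$. Apply Algorithm 1 to the costs $\theta_if_i$, and suppose that every iterate lies in $\mathcal E$. Then*
$$
\mathbb E[N]=O\big(n\sqrt\phi\,\Lambda^2\big).
$$
*If every $f_i$ is strictly monotone, the condition on the iterates holds almost surely for every solver.*

The condition on the iterates follows from the extreme point assumption of Brun and Sun, so Theorem 3 covers the whole class of problems in their theorem.

Their facility costs have the form $f(0)=0$ and $f(t)=w+\sum_kq_kt^{r_k}$ for $t>0$, with $w,q_k\ge0$ and $r_k\in(0,1]$. For rational mixed-integer data, the points of $T_i$ have polynomial encoding length. Each of $w$, $f'$ and $-f''$ is either zero throughout or bounded below by $2^{-\mathrm{poly}}$, and $R\le2^{\mathrm{poly}}$. Hence $\Lambda$ is polynomial in the input length. With multipliers uniform on $[1-\eta,1+\eta]$, the expected iteration count is then polynomial in the input length and $\eta^{-1/2}$.

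### 4.3 Smooth Costs

For smooth costs, the dependence on precision disappears.

**Theorem 4.** *Let each $f_i$ be concave with a $\kappa$-Lipschitz derivative, where $\kappa>0$. Let $\theta_1,\dots,\theta_n$ be independent real random variables with densities at most $\phi$. Applied to the costs $f_i(t)+\theta_it$ with any solver, Algorithm 1 satisfies*
$$
\mathbb E[N]=O\Big(n\big(1+\sqrt{\phi\kappa}\big)\log\big(2nV(1+\phi\kappa)\big)\Big).
$$

In Theorems 3 and 4, the solver's choice among minimizers may depend on $\theta$.

For a mixed-binary program, $\log_2V$ is at most the number of binary variables plus the number of inequalities. Theorem 4 then gives a bound that does not depend on the constraint coefficients or on $c$.

The dependence on scenarios is also mild. Suppose that $\mathcal Y$ is a union of $M$ polytopes, each described by at most $m$ inequalities. Suppose also that $v$ is a sum of $|\Omega|$ recourse functions, each a maximum of at most $q$ affine functions. Cut the polytopes along the hyperplanes on which two pieces of a recourse function agree. The vertices of the resulting pieces form a generating set with $V\le M(m+|\Omega|q^2)^n$. The bound therefore grows only logarithmically with the number of scenarios.

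## 5 Lower Bounds

The next result shows which features of the upper bounds are necessary.

**Theorem 5.** *The following statements hold for every solver. In (a)–(c), $f_i(t)=-t^2$, the set $\mathcal X$ is mixed-binary with $O(n+m^2)$ variables and constraints, and $V=n2^m+1$.*

*(a) For all $n,m\ge1$, there is an instance with $N\ge V-n$. On it, if $\varepsilon\ge4^{-m}$ and $G_s\le\varepsilon$, then $s>n\big(\frac1{3\sqrt\varepsilon}-1\big)$.*

*(b) For all $n\ge1$ and $\phi\ge2$, each of the models in Theorems 3 and 4 has an instance with $\Lambda+\log V=O(\log(n\phi))$ and $N>n(\sqrt\phi/3-1)$ for every outcome.*

*(c) For $n=1$ and $2^m\ge\phi\ge9$, the model in Theorem 4 has an instance with $N\ge\frac16\sqrt\phi\,\ln(V-1)$ for every outcome.*

*(d) For $n=1$ and every $V\ge3$, there is a fixed charge instance with $N\ge V-1$ for every multiplier in $[1/2,3/2]$.*

Part (a) shows that the bound $V+1$ is nearly attained without perturbation, and that Corollary 1 is tight. Part (c) matches Theorem 4 up to a constant factor when $n=1$. Part (d) shows that $\Lambda$ cannot be replaced by $\log V$ in Theorem 3.

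## 6 Conclusion

Adaptive piecewise linear approximation terminates for any choice of subproblem minimizers, but it can take exponentially many iterations. Independent perturbations of the costs reduce the expected count to a polynomial for the cost functions used in facility planning. For smooth costs, they reduce the dependence on the number of extreme points from linear to logarithmic.

These bounds count exact MILP solves and concern the optimum of the perturbed instance. They do not bound the work inside each MILP, and they do not cover a single multiplier shared by many variables. We leave open whether $\Lambda^2$ can be lowered in Theorem 3, and whether the factors $n$ and $\log V$ in Theorem 4 are needed simultaneously.

## A Appendix

Section A.1 proves the deterministic results. Sections A.2 and A.3 treat the two perturbation models, and Section A.4 proves the lower bounds.

### A.1 Proofs of the Deterministic Bounds

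**Proof of Theorem 1.** At a nonterminal iteration $s$, choose $i$ with $e_i^s(y_i^s)>0$. If $y_i^s\in T_i$, charge the iteration to that point of $T_i\setminus\{0,1\}$. The point becomes a breakpoint, so it is charged only once.

Otherwise, charge the iteration to the open interval $(\alpha,\beta)$ between consecutive points of $T_i$ that contains $y_i^s$. Represent $y^s$ as in (1). Concavity and minimality give
$$
\bar F^s(y^s)\ge\sum_k\lambda_k\bar F^s(p^k)\ge\bar F^s(y^s).
$$
Thus Jensen's inequality for $\bar f_i^s$ holds with equality, and $\bar f_i^s$ is affine on $[\min_kp_i^k,\max_kp_i^k]$. This interval contains $y_i^s$ and has its endpoints in $T_i$, so it contains $[\alpha,\beta]$.

It follows that $e_i^s$ is concave and nonnegative on $[\alpha,\beta]$. Since it is positive at $y_i^s$, it is positive throughout $(\alpha,\beta)$. Hence $(\alpha,\beta)$ contains no breakpoint and has not been charged before.

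Coordinate $i$ has $|T_i|-2$ points and $|T_i|-1$ intervals available. Adding the terminal iteration and using $|T_i|\le V+2$ gives both bounds. Optimality follows from (3). ∎

The next lemma limits the total error of successive insertions in one interval, in any order.

**Lemma A.1.** *Let $f$ be concave and Lipschitz on $[0,1]$, with curvature measure $\mu$. Let $u$ be its interpolation error on a finite set $B\supseteq\{0,1\}$. Let $t_1,t_2,\dots$ be a finite sequence in a closed interval $J\subseteq[0,1]$ with $u(t_k)\le H$ for all $k$. Let $\varepsilon_k$ be the error at $t_k$ of the interpolant on $B\cup\{t_1,\dots,t_{k-1}\}$. Then*
$$
\sum_k\varepsilon_k\le5H+|J|\,\mu(3J).
$$

*Proof.* We have $\varepsilon_1\le H$. Each later point either is already a breakpoint and has zero error, or splits a current cell $[a,b]$. Call the split *short* if $b-a\le|J|$, and *long* otherwise.

Put $\Phi(a,b)=(b-a)\mu((a,b))$. The chord slopes of $f$ on $[a,t_k]$ and $[t_k,b]$ differ by at most $\mu((a,b))$, so
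$$
\begin{aligned}
\varepsilon_k&\le\frac{(t_k-a)(b-t_k)}{b-a}\,\mu((a,b))\le\min\{t_k-a,\,b-t_k\}\,\mu((a,b))\\
&\le\Phi(a,b)-\Phi(a,t_k)-\Phi(t_k,b).
\end{aligned}
$$
Over the short splits, these bounds telescope to at most the sum of $\Phi$ over the maximal cells that undergo a short split. Those cells have disjoint interiors, have length at most $|J|$, and lie in $3J$. The short splits therefore contribute at most $|J|\mu(3J)$.

In a long split, some endpoint of the cell lies outside $J$. The other lies in $J$, because $t_1\in J$ is already a breakpoint. Consider the long splits whose right endpoint lies outside $J$. This endpoint is always the first point $b$ of $B$ to the right of $J$, and the left endpoint is the largest current breakpoint in $J$.

Let $\tau_0$ be the largest breakpoint in $J$ just after $t_1$ is inserted. The splits under consideration occur at points $\tau_1<\dots<\tau_q$, where $\tau_j$ splits $[\tau_{j-1},b]$ and $b-\tau_{j-1}>|J|$. We have $0\le u(\tau_j)\le H$ for all $j\ge0$, since $\tau_0\in B\cup\{t_1\}$. On $[\tau_0,b]$, the functions $f$ and $u$ differ by an affine function, and $u(b)=0$. The error at $\tau_j$ is therefore
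$$
u(\tau_j)-u(\tau_{j-1})\frac{b-\tau_j}{b-\tau_{j-1}}\ \le\ u(\tau_j)-u(\tau_{j-1})+H\,\frac{\tau_j-\tau_{j-1}}{|J|}.
$$
These errors sum to at most $2H$. By symmetry, the other long splits also contribute at most $2H$. ∎

**Proof of Theorem 2.** Assume that $S(\delta)$ is nonempty, with first element $s$. By (3),
$$
\sum_ie_i^s(y_i^r)\le G_r+G_s\le2\delta\qquad\forall r\in S(\delta). \tag{A.1}
$$
Fix $i$, and assign each $r\in S(\delta)$ to one of the $C_i(\delta)$ flat intervals that contains $y_i^r$. Apply Lemma A.1 to the points of each group in their order of appearance, with $B=B_i^s$ and $H=2\delta$. The algorithm may have further breakpoints, but these only reduce the errors. Each group thus has total error at most $11\delta$, and
$$
W_i(\delta):=\sum_{r\in S(\delta)}e_i^r(y_i^r)\le11\,\delta\,C_i(\delta). \tag{A.2}
$$
The theorem follows from $\frac\delta2|S(\delta)|\le\sum_{r\in S(\delta)}G_r=\sum_iW_i(\delta)$. ∎

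**Lemma A.2.** *For a curvature measure $\mu$, every closed interval $Q\subseteq[0,1]$ can be covered by at most $1+8\sqrt{|Q|\mu(3Q)/\delta}$ intervals that are $\delta$-flat.*

*Proof.* Let $A=|Q|\mu(3Q)/\delta$. Starting from $Q$, bisect every interval that is not flat. The triples of the intervals at depth $k$ lie in $3Q$ and cover each point at most four times. Hence at most $\min\{2^k,4A2^{-k}\}$ intervals are bisected at depth $k$. Splitting the sum over $k$ at $2^k=2\sqrt A$ bounds the number of bisections by $8\sqrt A$. ∎

**Proof of Corollary 1.** If $\delta\le L_i$, then (A.2) and Lemma A.2 with $Q=[0,1]$ give $W_i(\delta)\le99\sqrt{L_i\delta}$. If $\delta>L_i$, then Lemma A.1 with $J=[0,1]$ and $H=L_i$ gives $W_i(\delta)\le6L_i\le6\sqrt{L_i\delta}$. Thus $|S(\delta)|\le198\sum_i\sqrt{L_i/\delta}$. Sum over the powers of two $\delta>\varepsilon$. ∎

### A.2 Proof for Random Cost Multipliers

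**Lemma A.3.** *Let $\Psi$ be lower semicontinuous and $z$ continuous on $\mathcal Y$, and let the random variable $\theta$ have density at most $\phi$. Let $Z$ be the convex hull of the values of $z$ at the $\delta$-optimal points of $\Psi+\theta z$. Then $Z$ is a closed interval, and for $\alpha<\beta$,*
$$
\mathbb P\big([\alpha,\beta]\subseteq Z\big)\le\frac{2\phi\delta}{\beta-\alpha}.
$$

*Proof.* The $\delta$-optimal set is compact, so $Z$ is closed. Suppose that the event holds for two values $\theta<\theta'$. Choose $y$ that is $\delta$-optimal for $\theta$ with $z(y)\le\alpha$, and $y'$ that is $\delta$-optimal for $\theta'$ with $z(y')\ge\beta$. Then
$$
\Psi(y)+\theta z(y)\le\Psi(y')+\theta z(y')+\delta,\qquad\Psi(y')+\theta'z(y')\le\Psi(y)+\theta'z(y)+\delta .
$$
Adding gives $(\theta'-\theta)(\beta-\alpha)\le2\delta$. The event therefore confines $\theta$ to an interval of length $2\delta/(\beta-\alpha)$. ∎

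**Proof of Theorem 3.** Divide the objective by $R$, so that $R=1$. Replace each $f_i$ by its interpolant on $T_i$. Since the iterates lie in $\mathcal E$, this changes none of the subproblems, gaps or optimal values. The $f_i$ are now Lipschitz and piecewise linear.

By (4), their nonzero slopes have magnitude in $[2^{-\Lambda},2^\Lambda]$, and every nonzero gap lies in $[2^{-\Lambda-1},3/2]$. Only $O(\Lambda)$ fixed classes can therefore be nonempty. By Theorem 2, it suffices to prove
$$
\mathbb E[C_i(\delta)]=O(\sqrt\phi\,\Lambda)\qquad\text{for }\delta\ge2^{-\Lambda-1}. \tag{A.3}
$$
Note that $\phi\ge1$.

Fix $i$ and $\delta$, write $f=f_i$ and $\mu=\mu_i$, and condition on the other multipliers. Let $Z$ be the interval of Lemma A.3 for $z(y)=f(y_i)$, so $|Z|\le1$. The points to be covered lie in $T_i\cap f^{-1}(Z)$. Flatness now refers to the measure $\theta_i\mu\le\frac32\mu$.

Divide $[0,1]$ into at most three closed intervals on which $f$ is strictly increasing, constant, or strictly decreasing. Fix one of them, $P$. Let $I=[\alpha,\beta]$ be the convex hull of $P\cap T_i\cap f^{-1}(Z)$. We may assume that this set has at least two points. Monotonicity gives $f(I)\subseteq Z$.

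*Step 1: a cover of $I\cap T_i$.* We use a Whitney decomposition. Let $d_k=(4/5)^k|I|/2$ for $k\ge0$. Let $\mathcal Q$ consist of the intervals $[\alpha+d_{k+1},\alpha+d_k]$ with $d_k\ge2^{-\Lambda}$, together with their reflections in the midpoint of $I$. These $O(\Lambda)$ intervals and the points $\alpha,\beta$ cover $I\cap T_i$.

For $Q=[\alpha+d_{k+1},\alpha+d_k]$, we have
$$
5Q=[\alpha+\tfrac25d_k,\ \alpha+\tfrac75d_k]\subset(\alpha,\beta).
$$
Since $(5/4)^6>7/2$, each point lies in at most 12 of the intervals $5Q$ with $Q\in\mathcal Q$. By Lemma A.2, the number of flat intervals needed for $I\cap T_i$ is
$$
O\Big(\Lambda+\sum_{Q\in\mathcal Q}\sqrt{|Q|\mu(3Q)/\delta}\Big). \tag{A.4}
$$
If $f$ is constant on $P$, the sum vanishes. By symmetry, it remains to treat the case where $f$ is strictly increasing on $P$.

*Step 2: relative curvature.* Let $\nu$ be the measure that places mass $\ln\big(f'_-(t)/f'_+(t)\big)$ at each kink $t$ in the interior of $P$. It does not depend on $\theta$, and its total mass is at most $2\Lambda$.

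For $Q\in\mathcal Q$, let $a\ge b>0$ be the slopes of $f$ immediately to the left and right of $3Q$. Then
$$
\mu(3Q)=a-b\le a\ln(a/b)=a\,\nu(3Q).
$$
The slope of $f$ is at least $a$ on the leftmost fifth of $5Q$, so $a|Q|\le|f(5Q)|$. The Cauchy–Schwarz inequality and the overlap bound now give
$$
\sum_{Q\in\mathcal Q}\sqrt{|Q|\mu(3Q)}\le\sum_{Q\in\mathcal Q}\sqrt{|f(5Q)|\,\nu(5Q)}\le12\sqrt{|Z|\,\nu(f^{-1}(Z))}. \tag{A.5}
$$

*Step 3: expectation.* If $\zeta\in Z$ and $|Z|\ge w$, then $Z$ contains $[\zeta-w/2,\zeta]$ or $[\zeta,\zeta+w/2]$. For fixed $\zeta$, Lemma A.3 bounds the probability of this event by $8\phi\delta/w$. Hence
$$
\mathbb E\big[|Z|\,\mathbb I(\zeta\in Z)\big]\le2^{-\Lambda-1}+\int_{2^{-\Lambda-1}}^1\frac{8\phi\delta}{w}\,dw=O(\phi\delta\Lambda).
$$
Take $\zeta=f(t)$ and integrate against $\nu$ to obtain $\mathbb E\big[|Z|\,\nu(f^{-1}(Z))\big]=O(\phi\delta\Lambda^2)$. Combining this with (A.4), (A.5) and Jensen's inequality proves (A.3).

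*Strictly monotone costs.* Return to the original functions, and suppose that each is strictly monotone. Their interpolants are then strictly monotone too. Fix breakpoint sets $\{0,1\}\subseteq B_i\subseteq T_i$ and distinct $p,q\in\mathcal E$. The difference between the subproblem objectives at $p$ and $q$ is a nonconstant affine function of $\theta$, so it is almost surely nonzero.

There are finitely many such choices. Almost surely, then, every such subproblem has exactly one minimizer in $\mathcal E$. By (1), every minimizer over $\mathcal Y$ is a convex combination of minimizers in $\mathcal E$, and so equals that point. Induction on $s$ gives $y^s\in\mathcal E$ for all $s$. ∎

### A.3 Proof for Smooth Costs

Without a precision parameter, the gaps can be arbitrarily small. The following deterministic lemma bounds all iterations with small gaps at once.

**Lemma A.4.** *Suppose that each $f_i'$ is $1$-Lipschitz and that, for some $y^*\in\mathcal Y$ and $\sigma\in(0,1]$,*
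$$
F(y)\ge F(y^*)+\sigma\|y-y^*\|_\infty\qquad\forall y\in\mathcal Y. \tag{A.6}
$$
*Let $\delta_0$ be the largest power of two not exceeding $\sigma^2/(12n)$. Then $O(n\log(2n/\sigma))$ iterations have $0<G_s\le\delta_0$.*

*Proof.* Call these iterations *small*. Put $\gamma=\sigma/n$, $\ell=\log(2n/\sigma)$ and $\rho_s=\|y^s-y^*\|_\infty$. By (3) and (A.6), a small iteration satisfies
$$
\rho_s\le G_s/\sigma\le\gamma/12 .
$$
Every $e_i^s$ is $1$-Lipschitz, because each chord slope is a value of $f_i'$.

A *direction* is a pair $j=(i,\varsigma)$ with $\varsigma\in\{-1,1\}$. Write $d_j^s=\varsigma(y_i^s-y_i^*)$. Say that $j$ is *steep* at a small iteration $s$ if the function $d\mapsto e_i^s(y_i^*+\varsigma d)$ has right derivative at least $\gamma$ at some $d\in[0,2G_s/\sigma]$. For each direction that is ever steep, let $\eta_j$ be the least gap among the iterations at which it is steep.

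*Step 1: for each such $j$, at most one small iteration $r$ has $d_j^r>6\eta_j/\gamma$.* We call this iteration *exceptional* for $j$.

By symmetry, take $\varsigma=1$. Choose $s$ with $G_s=\eta_j$ at which $j$ is steep. Let $t\in[y_i^*,\,y_i^*+2\eta_j/\gamma]$ be a point where the right derivative of $e_i^s$ is at least $\gamma$, and let $b$ be the first point of $B_i^s$ greater than $t$. On $[t,b]$,
$$
e_i^s(\tau)\ge\gamma(\tau-t)-\tfrac12(\tau-t)^2 .
$$
Since $e_i^s(b)=0$, we have $b\ge t+2\gamma$. Also, $e_i^s(\tau)\ge\frac\gamma2(\tau-t)$ on $[t,t+\gamma]$.

Suppose that two small iterations $r<r'$ both have displacement greater than $6\eta_j/\gamma$. Then $\tau=y_i^r$ and $\tau'=y_i^{r'}$ lie in $(t+4\eta_j/\gamma,\ t+\gamma]$. In particular $\tau\notin B_i^s$, so $r\ge s$. The function $g=\bar f_i^{r'}-\bar f_i^s$ is nonnegative and concave on $[t,b]$, and $g(\tau)=e_i^s(\tau)$. Therefore
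$$
\begin{aligned}
\tau'\le\tau&\implies g(\tau')\ge g(\tau)\frac{\tau'-t}{\tau-t}\ge\frac\gamma2(\tau'-t)>\eta_j,\\
\tau'>\tau&\implies g(\tau')\ge g(\tau)\frac{b-\tau'}{b-\tau}\ge\frac{g(\tau)}2\ge\frac\gamma4(\tau-t)>\eta_j .
\end{aligned}
$$
On the other hand, (2) and the minimality of $y^s$ give
$$
g(\tau')\le\bar F^{r'}(y^{r'})-\bar F^s(y^{r'})\le F^*-(F^*-G_s)=\eta_j .
$$
This contradiction proves the claim.

*Step 2: only $O(n\ell)$ classes $S(\delta)$ with $\delta\le\delta_0$ are nonempty.* At most one nonterminal iterate equals $y^*$. For any other small iteration $s$, the inequality $\bar F^s(y^s)\le\bar F^s(y^*)$ gives
$$
\sum_i\big(e_i^s(y_i^s)-e_i^s(y_i^*)\big)\ge F(y^s)-F^*\ge\sigma\rho_s .
$$
Some term is at least $\gamma\rho_s>0$. Assign $s$ to the direction $j$ of that coordinate with $d_j^s>0$.

The error rises by at least $\gamma\rho_s$ over a distance $d_j^s\le\rho_s\le G_s/\sigma$. Hence $j$ is steep at $s$, and $\eta_j\le G_s$. The Lipschitz property gives $d_j^s\ge\gamma\rho_s$. Unless $s$ is exceptional for $j$, it follows that $\rho_s\le6\eta_j/\gamma^2$.

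Now let $s<r$ be two iterations assigned to $j$ that are not exceptional for $j$. Each $e_i^r$ vanishes at $y_i^s$, so
$$
\eta_j\le G_r\le\|y^r-y^s\|_1\le n(\rho_r+\rho_s)\le12n\,\eta_j/\gamma^2 .
$$
Thus all but two of the iterations assigned to $j$ lie in $O(\ell)$ classes. There are $2n$ directions, which proves the claim.

*Step 3: these classes contain $O(n\ell)$ iterations in total.* Let $S(\delta)$ be nonempty with $\delta\le\delta_0$ and first element $s$. Put $H_i=\max_{r\in S(\delta)}e_i^s(y_i^r)$, which is at most $2\delta$ by (A.1).

The points $y_i^r$ with $r\in S(\delta)$ lie in an interval $J$ of length at most $2\delta/\sigma$, and
$$
|J|\mu_i(3J)\le12\delta^2/\sigma^2\le\delta/n .
$$
Lemma A.1 therefore gives $\frac\delta2|S(\delta)|\le5\sum_iH_i+\delta$.

Call coordinate $i$ *active* in this class if $H_i>e_i^s(y_i^*)+\delta/n$, and let $A(\delta)$ be the number of active coordinates. By (3), $\sum_ie_i^s(y_i^*)\le\delta$. Hence $\sum_iH_i\le2\delta+2\delta A(\delta)$, and
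$$
|S(\delta)|\le22+20A(\delta). \tag{A.7}
$$

For an active $i$, choose $r\in S(\delta)$ attaining $H_i$, and let $j$ be the direction of coordinate $i$ with $d_j^r>0$. The function $e_i^s$ rises by more than $\delta/n$ over the distance $d_j^r\le\delta/\sigma<2G_s/\sigma$. Thus $j$ is steep at $s$, and $\eta_j\le\delta$. The Lipschitz property also gives $d_j^r>\delta/n$.

Consequently, either $r$ is the exceptional iteration of $j$, or $\eta_j\le\delta<6n\eta_j/\gamma$. Each direction therefore arises in this way for $O(\ell)$ classes, and $\sum_\delta A(\delta)=O(n\ell)$. Summing (A.7) over the nonempty classes counted in Step 2 completes the proof. ∎

**Proof of Theorem 4.** Divide the objective by $\kappa$. The derivatives are now $1$-Lipschitz, and the perturbations have density at most $K=\phi\kappa$. Set
$$
\sigma=\frac1{V^3(1+K)},
$$
and define $\delta_0$ as in Lemma A.4.

*Large gaps.* Fix $i$ and $\delta$, condition on the other perturbations, and let $Z\subseteq[0,1]$ be the interval of Lemma A.3 for $z(y)=y_i$. If $|Z|\ge w$, then $Z$ contains one of the at most $2/w$ intervals $[kw/2,(k+1)w/2]\subseteq[0,1]$ with integer $k$. Thus $\mathbb P(|Z|\ge w)\le8K\delta/w^2$, and
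$$
\mathbb E|Z|\le\int_0^\infty\min\{1,8K\delta/w^2\}\,dw=2\sqrt{8K\delta}.
$$
Every interval of length at most $\sqrt{\delta/3}$ is $\delta$-flat, so $C_i(\delta)\le1+|Z|\sqrt{3/\delta}$. Theorem 2 gives
$$
\mathbb E|S(\delta)|\le22n\big(1+10\sqrt K\big).
$$
All gaps are at most $n$, so only $O(\log(2n/\sigma))$ fixed classes with $\delta>\delta_0$ can be nonempty. Their expected total size is $O\big(n(1+\sqrt K)\log(2n/\sigma)\big)$.

*Small gaps.* For distinct $p,q\in\mathcal E$, condition on all perturbations except that of a coordinate attaining $\|p-q\|_\infty$. This gives
$$
\mathbb P\big(|F(p)-F(q)|<\sigma\|p-q\|_\infty\big)\le2K\sigma .
$$
With probability at least $1-V^2K\sigma\ge1-1/V$, no pair satisfies this inequality. In that case, let $y^*$ minimize $F$ over $\mathcal E$. For any $y\in\mathcal Y$, the representation (1) gives
$$
F(y)-F(y^*)\ge\sum_k\lambda_k\big(F(p^k)-F(y^*)\big)\ge\sigma\sum_k\lambda_k\|p^k-y^*\|_\infty\ge\sigma\|y-y^*\|_\infty .
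$$
Lemma A.4 then bounds the number of small iterations by $O(n\log(2n/\sigma))$.

On the complementary event, Theorem 1 gives $N\le4nV$, which adds at most $4n$ to the expectation. Since $\log(2n/\sigma)=O\big(\log(2nV(1+K))\big)$, the theorem follows. ∎

### A.4 Proof of the Lower Bounds

**Proof of Theorem 5.** For (a)–(c), introduce binary variables $z_1,\dots,z_n$ and $b_0,\dots,b_m$, with
$$
\sum_iz_i=1,\qquad0\le y_i\le z_i,\qquad\sum_iy_i=\sum_{k=0}^m2^{-k}b_k .
$$
Enforce $w_{kl}=b_kb_l$ through the linear inequalities $\max\{0,b_k+b_l-1\}\le w_{kl}\le\min\{b_k,b_l\}$. Take the linear cost $\alpha\sum_{k,l}2^{-k-l}w_{kl}$, where $\alpha$ is chosen below.

Then $\mathcal Y$ consists of the points $t\mathbf u_i$, where $\mathbf u_i$ is the $i$-th unit vector and $t$ lies on the grid $2^{-m}\mathbb Z\cap[0,1]$. Moreover, $v(t\mathbf u_i)=\alpha t^2$. We take $\mathcal E=\mathcal Y$. Each iteration creates at most one new breakpoint over all coordinates, and that breakpoint lies on the grid.

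For $f_i(t)=-t^2$, the error on a cell $[a,b]$ is $(t-a)(b-t)$. A cell of length $h>2^{-m}$ spans at least two grid steps, so it contains a grid point $t$ with
$$
(t-a)(b-t)\ge\tfrac29h^2 . \tag{A.8}
$$

*(a)* Take $\alpha=1$, so that $F=0$ on $\mathcal Y$. By (3), every error at a grid point is at most $G_s$. At termination, all $n(2^m-1)$ interior grid points must therefore be breakpoints. Hence $N\ge n(2^m-1)+1=V-n$.

If $G_s\le\varepsilon$ and $\varepsilon\ge4^{-m}$, then (A.8) shows that every cell has length at most $3\sqrt\varepsilon$. Each coordinate then has at least $1/(3\sqrt\varepsilon)-1$ interior breakpoints, which proves the second claim.

*(b)* Take $\alpha=1$ and $m=\lceil\log_2\phi\rceil$. Then $\Lambda\le2m+\log_2n$ and $\log V=O(\log(n\phi))$. For Theorem 3, draw the multipliers uniformly from $[1-1/\phi,1]$. For Theorem 4, draw the linear coefficients uniformly from $[0,1/\phi]$.

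In both cases $0\le F\le1/\phi$ on $\mathcal Y$, and the errors are at least half of the unperturbed errors. At termination, (3) and (A.8) give $h^2/9\le1/\phi$ for every cell of length $h>2^{-m}$. All cells thus have length at most $3/\sqrt\phi$, and $N>n(\sqrt\phi/3-1)$.

*(c)* Take $n=1$ and $\alpha=1+1/(2\phi)$. Let $\theta=-\xi/\phi$, with $\xi$ uniform on $[0,1]$. On the grid,
$$
F(t)=\frac{(t-\xi)^2-\xi^2}{2\phi},\qquad\text{so}\qquad F(t)-F^*\le\frac{(t-\xi)^2}{2\phi}.
$$
By (3) and (A.8), a final cell of length $h>2^{-m}$ contains a grid point $t$ with
$$
h\le\frac{3|t-\xi|}{2\sqrt\phi}\le\frac{|t-\xi|}2 .
$$
Every point $\tau$ of that cell then has $|\tau-\xi|\ge|t-\xi|/2$. Hence the length $h(\tau)$ of the final cell containing any $\tau\in[0,1]$ is at most $\max\{2^{-m},\,3|\tau-\xi|/\sqrt\phi\}$.

There are at most $N$ cells, and $[0,1]$ extends at least $1/2$ to one side of $\xi$. Therefore
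$$
N\ge\int_0^1\frac{d\tau}{h(\tau)}\ge\int_{2^{-m}\sqrt\phi/3}^{1/2}\frac{\sqrt\phi}{3w}\,dw\ge\frac{\sqrt\phi}3\ln\frac{2^m}{\sqrt\phi}\ge\frac{\sqrt\phi}6\ln(V-1).
$$

*(d)* Let $m=V-2$, $t_0=1$ and $t_{k+1}=t_k^2/100$. Take
$$
\mathcal Y=\mathcal E=\{0,t_0,\dots,t_m\},\qquad v(t)=-\sqrt t/4,\qquad f(t)=\mathbb I(t>0),
$$
with $\mathcal X$ the graph of $v$ on $\mathcal Y$ and $c=1$. When the least positive breakpoint is $t_k$ with $k<m$, the subproblem objective is $\theta\min\{t/t_k,1\}-\sqrt t/4$.

At $t_{k+1}$, this objective equals $\theta t_k/100-t_k/40\le-t_k/100$. At every smaller feasible point it is at least $-t_{k+1}/40>-t_k/100$, and at every larger feasible point it is positive. The first $m$ iterates are therefore $t_1,\dots,t_m$, each with a positive gap. Hence $N\ge m+1=V-1$. ∎
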